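# Success Guarantee of Dual Search without Convexification: A Short Proof for the p-th Power Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feasible finite integer program with positive objective and constraint functions, in which no unconstrained minimizer is feasible. Li and Sun proved that it acquires an optimal primal-dual pair once its constraints are aggregated into an equivalent single constraint and its objective is raised to a power $p\geqslant p_0$. We give a short proof with the same threshold $p_0$ and the same multiplier. It uses only the crossing of two monotone functions and a comparison of three points. The same comparison shows that their dual search stops at an optimal solution. For integer-valued data, it also lowers their explicit bound on the power needed for success.

**Key words:** Integer programming, Dual search, Lagrangian method, Optimal primal-dual pair

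## 1. Introduction

We study the primal problem

$$(P)\qquad \min\{f(x)\mid g_i(x)\leqslant b_i,\ i=1,\dots,m;\ x\in X\},$$

where $X\subset\mathbb Z^n$ is finite and $f,g_1,\dots,g_m$ are positive on $X$. Let $F$ be its feasible set. We assume throughout that $F$ and $X\setminus F$ are nonempty, and we write $v(Q)$ for the optimal value of a problem $(Q)$.

For a multiplier $\lambda\geqslant0$, the Lagrangian relaxation of $(P)$ minimizes $f(x)+\sum_i\lambda_i[g_i(x)-b_i]$ over $X$. The dual problem maximizes the resulting value over $\lambda$; see Geoffrion (1974). An *optimal primal-dual pair* consists of a dual optimal multiplier and a point that solves both $(P)$ and the relaxation at that multiplier.

Such a pair need not exist. Consider the example

$$\min\{f(x)\mid x\leqslant2;\ x\in\{1,2,3,8,9\}\},\tag{1.1}$$

where $f$ takes the values $6,5,3,2,1$, in that order. At $x=1,2,3$ the Lagrangian equals $6-\lambda$, $5$ and $3+\lambda$. The first and third values average $4.5$, so no multiplier generates the optimal solution $x=2$.

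Li and Sun (2000) removed this obstacle by aggregating the constraints and replacing $f$ by $f^p$. Their main result, Theorem 3.2 of that paper, exhibits an optimal primal-dual pair of the transformed problem when $v(P)>\min_X f$ and $p$ is at least an explicit number $p_0$. Their proof studies the perturbation function, builds its piecewise linear envelope, and shows that the envelope becomes convex. A subgradient argument then gives optimality in the relaxation, and a separate interpolation argument gives optimality in the dual. Their Theorem 4.1, on the convergence of a dual search, uses convexity twice more.

Several related results are known. Li and White (2000) also use a power to convexify the perturbation function. Sun and Li (2000) and Xu et al. (2005) obtain success guarantees for other nonlinear Lagrangians through asymptotic strong duality, and Li and Sun (2006a) do so with the power applied to the constraints. This theory is surveyed in Li and Sun (2006b). Büsing et al. (2012, Theorem 3.2) give a short proof that, for large $p$, every Pareto optimal point of a bounded set of nonnegative integer vectors minimizes a weighted $\ell^p$-norm. There all coordinates are raised to the power $p$, and dual optimality is not considered. We know of no proof of the theorem of Li and Sun (2000), with its threshold and multiplier, that avoids convexification. Our account of the literature other than that paper and Büsing et al. (2012) rests on abstracts and recollection.

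The purpose of this paper is to give such a proof. We start from the dual optimum, where a feasible point and an infeasible point tie in the relaxation. Comparing both with one intermediate point shows that, for $p\geqslant p_0$, they must be consecutive noninferior points. The feasible one is then optimal, and the tie determines the multiplier. Since the dual search stops at exactly such a tie, its correctness follows as well.

The tie at the dual optimum is a standard fact about a single constraint. It underlies the method of Handler and Zang (1980), and feasible and infeasible solutions of the optimal relaxation are studied in Li and Sun (2006a, b). That Lagrangian minimizers are noninferior goes back to Everett (1963). Our estimate discards a positive term in the same way as inequality (3.26) of Li and Sun (2000). What we add is to apply this estimate directly to the tie, which makes the envelope, its convexity, its subgradients and the interpolation argument unnecessary.

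Section 2 recalls the aggregation of the constraints. Section 3 proves the main theorem, and Section 4 treats the dual search. Section 5 concludes. No outside result is needed beyond the intermediate value theorem.

## 2. Surrogate constraint formulation

The reduction in this section is that of Li (1999) and Li and Sun (2000), included for completeness. Since $F\neq\emptyset$, every $b_i$ is positive, so we may rescale the constraints to have a common right-hand side $b>0$. Put

$$G_t(x)=\Big(\frac1m\sum_{i=1}^m g_i(x)^t\Big)^{1/t},\qquad U=\min_{x\in X\setminus F}\ \max_i\frac{g_i(x)}{b}>1 .$$

**THEOREM 2.1.** *If $t>t_0=\ln m/\ln U$, then $F=\{x\in X\mid G_t(x)\leqslant b\}$.*

*Proof.* If $x\in F$, every $g_i(x)$ is at most $b$, and hence so is $G_t(x)$. If $x\notin F$, then $G_t(x)\geqslant m^{-1/t}Ub>b$. □

From now on, $G$ is any real function on $X$ and $B$ is any number such that

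$$F=\{x\in X\mid G(x)\leqslant B\}.$$

The main theorem of Li and Sun concerns $(G,B)=(G_t,b)$ with $t>t_0$. For integer data they use the equivalent constraint $(G,B)=(\sum_i g_i^t,\ mb^t)$ with an integer $t>t_0$.

## 3. p-th power transformation and balanced multipliers

For $p>0$, the transformed problem, its relaxation and its dual are

$$
\begin{aligned}
(P_p)\qquad&\min\{f(x)^p\mid G(x)\leqslant B;\ x\in X\},\\
(P_pR_\mu)\qquad&\min_{x\in X}\ L(x,\mu):=f(x)^p+\mu[G(x)-B],\\
(D_p)\qquad&\max_{\mu\geqslant0}\ v(P_pR_\mu).
\end{aligned}
$$

Problems $(P)$ and $(P_p)$ have the same optimal solutions.

Call $(G(x),f(x))$ the *image* of $x\in X$. An image is *noninferior* if no different image is less than or equal to it in both coordinates. List the noninferior images as $(a_i,c_i)$, with

$$a_0<a_1<\dots<a_N,\qquad c_0>c_1>\dots>c_N>0 .$$

Since $X$ is finite, every image is coordinatewise at least some noninferior image. Hence

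$$\min\{f(x)\mid G(x)\leqslant y;\ x\in X\}=\min\{c_i\mid a_i\leqslant y\},$$

so the $a_i$ and $c_i$ are the breakpoints and values of the perturbation function, as in Li and Sun (2000).

As in that paper, we assume in this section that $a_N>B$, or equivalently $v(P)>\min_X f$. Let $k$ be the index with $a_k\leqslant B<a_{k+1}$. Then $v(P)=c_k$, and the points with image $(a_k,c_k)$ are the optimal solutions of $(P)$ with the least value of $G$.

The multiplier and the threshold of Li and Sun are

$$\mu_k(p)=\frac{c_k^p-c_{k+1}^p}{a_{k+1}-a_k},\qquad p_0=\frac{\ln(1+1/\alpha)}{\ln\beta},$$

where

$$\alpha=\min_{0\leqslant i\leqslant N-2}\frac{a_{i+2}-a_{i+1}}{a_{i+1}-a_i}>0,\qquad \beta=\min_{0\leqslant i\leqslant N-2}\frac{c_i}{c_{i+1}}>1 .$$

If $N<2$, we set $p_0=0$.

Call $\mu\geqslant0$ *balanced* if $(P_pR_\mu)$ has one optimal solution in $F$ and another in $X\setminus F$.

**LEMMA 3.1.** *Let $a_N>B$ and $p>0$. There is exactly one balanced multiplier $\mu^*$. It is positive and solves $(D_p)$.*

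*Proof.* We have $v(P_pR_\mu)=\min\{d^-(\mu),d^+(\mu)\}$, where

$$d^-(\mu)=\min_{x\in F}L(x,\mu),\qquad d^+(\mu)=\min_{x\in X\setminus F}L(x,\mu).$$

Thus $\mu$ is balanced exactly when $d^-(\mu)=d^+(\mu)$. Both functions are continuous, $d^-$ is nonincreasing, and $d^+$ increases strictly to $+\infty$. Since $d^+(0)=c_N^p<c_k^p=d^-(0)$, they meet at exactly one point $\mu^*>0$. Their minimum increases up to $\mu^*$ and does not increase afterwards, so it is largest at $\mu^*$. □

We can now prove the main theorem. Its last assertion is Theorem 3.2 of Li and Sun (2000).

**THEOREM 3.1.** *Let $a_N>B$, $p>0$ and $p\geqslant p_0$. Then $\mu^*=\mu_k(p)$, and the points of $F$ that solve $(P_pR_{\mu^*})$ are exactly those with image $(a_k,c_k)$. In particular, if $\hat x$ has the least value of $G$ among the optimal solutions of $(P)$, then $\{\hat x,\mu_k(p)\}$ is an optimal primal-dual pair of $(P_p)$.*

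*Proof.* Take any $x\in F$ and $z\in X\setminus F$ that solve $(P_pR_{\mu^*})$. Since $\mu^*>0$, the Lagrangian is strictly increasing in both $G$ and $f$, so their images are noninferior. Write them as $(a_i,c_i)$ and $(a_j,c_j)$, where $i\leqslant k<j$.

Suppose that an index $r$ satisfies $i<r<j$. Comparing the minimizers $x$ and $z$ with a point of image $(a_r,c_r)$ gives

$$c_i^p-c_r^p\leqslant\mu^*(a_r-a_i),\qquad \mu^*(a_j-a_r)\leqslant c_r^p-c_j^p<c_r^p .$$

Eliminating $\mu^*$, we obtain

$$\Big(\frac{c_i}{c_r}\Big)^p<1+\frac{a_r-a_i}{a_j-a_r}.\tag{3.1}$$

For $r=i+1$ we have $a_j\geqslant a_{i+2}$, so (3.1) yields $\beta^p<1+1/\alpha$. This contradicts $p\geqslant p_0$.

Therefore $i=k$ and $j=k+1$, and the tie $L(x,\mu^*)=L(z,\mu^*)$ reads $\mu^*=\mu_k(p)$. Every point with the same image as $x$, including $\hat x$, solves $(P_pR_{\mu^*})$. By Lemma 3.1, $\mu^*$ solves $(D_p)$. □

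This completes the proof of the main result. Inequality (3.1) also gives explicit thresholds for integer data.

**COROLLARY 3.1.** *Let $a_N>B$ and $p>0$, and suppose that $f$ and $G$ take positive integer values on $X$. Let $\hat x$ be as in Theorem 3.1, and put*

$$p_1=\frac{\ln(\max_X G)}{\ln(1+1/\max_X f)},\qquad p_2=\frac{\ln B}{\ln(1+1/v(P))}.$$

(i) *If $p\geqslant p_1$, all conclusions of Theorem 3.1 hold.*

(ii) *If $p\geqslant p_2$, the points of $F$ that solve $(P_pR_{\mu^*})$ are exactly those with image $(a_k,c_k)$. Hence $\{\hat x,\mu^*\}$ is an optimal primal-dual pair of $(P_p)$.*

*Proof.* The derivation of (3.1) is valid for every $p>0$. Now $c_i\geqslant c_r+1$, $a_i\geqslant1$ and $a_j-a_r\geqslant1$, so

$$(1+1/c_r)^p<a_r\qquad\text{whenever } i<r<j .$$

If $p\geqslant p_1$, no index $r$ satisfies this inequality, so $i=k$ and $j=k+1$. If $p\geqslant p_2$, the index $r=k$ does not satisfy it, so $i=k$. In each case we conclude as before. □

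Part (i) is the bound in Corollary 3.1 of Li and Sun (2000), for the integer-valued constraint used in their proof. In part (ii) we have $p_2<p_1$, but we do not assert that $\mu^*=\mu_k(p)$.

**REMARK 3.1.** The convexification theorem of Li and Sun is now a consequence. The number $p_0$ does not depend on $B$, so for $p\geqslant p_0$ we may apply Theorem 3.1 to each constraint $G(x)\leqslant a_i$ with $i<N$. It shows that no point $(a_r,c_r^p)$ lies below the line through $(a_i,c_i^p)$ and $(a_{i+1},c_{i+1}^p)$. The polygonal line through these points is therefore convex.

## 4. Convergence of the p-th power Lagrangian method

The dual search of Li and Sun is a chord method, of the type used by Aneja and Nair (1979) and Handler and Zang (1980). They state it with the parameter $w=\mu/(1+\mu)$ and the objective $L/(1+\mu)$. We keep the parameter $\mu$, which gives the same iterates.

**Algorithm (pPLM)**

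*Step 1.* Let $x$ minimize $G$ over $X$. Since $F\neq\emptyset$, we have $x\in F$.

*Step 2.* Let $z$ minimize $f$ over $X$. If $z\in F$, return $z$.

*Step 3.* Put $\mu=[f(x)^p-f(z)^p]/[G(z)-G(x)]$, so that $L(x,\mu)=L(z,\mu)$.

*Step 4.* Find an optimal solution $y$ of $(P_pR_\mu)$. If $L(y,\mu)=L(x,\mu)$, return $x$.

*Step 5.* If $y\in F$, replace $x$ by $y$. Otherwise replace $z$ by $y$. Go to Step 3.

At Step 3 we always have $x\in F$ and $z\notin F$. By induction, $z$ solves $(P_pR_\nu)$ for some $\nu\geqslant0$. Hence $f(z)^p\leqslant L(z,\nu)\leqslant L(x,\nu)\leqslant f(x)^p$, and the new multiplier $\mu$ is again nonnegative.

The next result contains Theorem 4.1 of Li and Sun (2000). The termination argument borrows the familiar perturbation of the right-hand side that prevents cycling in the simplex method.

**THEOREM 4.1.** *For every $p>0$ and every choice among tied minimizers, (pPLM) stops after finitely many steps. If $p\geqslant p_0$, it returns an optimal solution of $(P)$. The same holds if $f$ and $G$ take positive integer values and $p\geqslant p_2$.*

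*Proof.* Fix $B'$ with $B<B'<\min_{X\setminus F}G$. For $x\in F$ and $z\in X\setminus F$, define $\theta\in(0,1)$ by $\theta G(x)+(1-\theta)G(z)=B'$. For every $\mu$,

$$H(x,z):=\theta f(x)^p+(1-\theta)f(z)^p=\theta L(x,\mu)+(1-\theta)L(z,\mu)-\mu(B'-B).$$

At the current multiplier the two Lagrangian values are equal, and Step 5 lowers one of them strictly. Their weighted average falls, whatever the new weight $\theta\in(0,1)$ is. Thus $H$ strictly decreases, no pair $(x,z)$ recurs, and the algorithm stops.

A point returned at Step 2 is clearly optimal. If the algorithm stops at Step 4, both $x$ and $z$ solve $(P_pR_\mu)$, so $\mu$ is balanced. When $a_N>B$, this means $\mu=\mu^*$, and $x$ is optimal by Theorem 3.1 or Corollary 3.1(ii). When $a_N\leqslant B$, the image of $z$ is not noninferior. This forces $\mu=0$, so $x$ minimizes $f$ over all of $X$. □

To illustrate, return to example (1.1), with $G(x)=x$ and $B=2$. Here $\alpha=1/5$ and $\beta=6/5$, so $p_0\approx9.83$, while $p_2\approx3.80$. Table 1 shows the search for $p=4$.

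*Table 1.* Dual search for example (1.1) with $p=4$

| Iteration | $x$ | $z$ | $\mu$ | Solutions of $(P_pR_\mu)$ | $v(P_pR_\mu)$ |
|---|---|---|---|---|---|
| 1 | 1 | 9 | 161.875 | 3 | 242.875 |
| 2 | 1 | 3 | 607.5 | 2 | 625 |
| 3 | 2 | 3 | 544 | 2 and 3 | 625 |

The search returns the optimal solution $x=2$. The polygonal line through the points $(a_i,c_i^4)$ has slopes $-671,-544,-13,-15$ and is not convex. Theorem 4.1 thus guarantees success at a power where convexification fails.

## 5. Conclusions

The success guarantee of the p-th power Lagrangian method rests on two facts, valid when $v(P)>\min_X f$. At the dual optimum, a feasible point and an infeasible point tie. For $p\geqslant p_0$, no noninferior image lies between theirs. These facts give the primal-dual pair of Li and Sun and the correctness of their stopping rule. Finite termination holds for every $p>0$, and convexity of the envelope is not needed for any of these conclusions.
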